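# OPTIMAL CONSTANTS AND ADAPTATION IN NONPARAMETRIC REGRESSION UNDER $L^q$ LOSS

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: nonparametric regression, kernel estimators, optimal bandwidth, adaptation, moment problem

AMS 2020 subject classifications: Primary 62G08, Secondary 62G20

## ABSTRACT

Arbitrary estimators of a univariate regression function are compared in $L^q$, $1\le q<\infty$, with the Nadaraya–Watson estimator whose bandwidth is best in a polynomial range. The kernel is a smooth symmetric density of compact support, and the design density is only assumed continuous and positive. The errors are subexponential with variance bounded below, and the regression function is not monotone. For every $q$ and every Hölder smoothness below two, the smallest ratio of errors that can be guaranteed asymptotically is found. It is a step function of the smoothness, whose values are given by a truncated moment problem. A single estimator attains these constants on all the smoothness classes if and only if $q<3$.

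## 1. INTRODUCTION

This paper answers a version of Question 3 of Stone (1982) in which constants take the place of rates of convergence.

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed. Write $f$ for the density of $X$, and put $m(x)=E[Y\mid X=x]$ and $\epsilon=Y-m(X)$. With $K_h(u)=K(u/h)/h$ and $0/0=0$, the Nadaraya–Watson estimator is

$$m_h^*(x)=\sum_{i=1}^nK_h(x-X_i)Y_i\Big/\sum_{i=1}^nK_h(x-X_i).$$

Fix $1\le q<\infty$ and let $\|\cdot\|$ be the norm of $L^q[0,1]$. The error of the best bandwidth in a range $H_n$ is

$$L_n=\inf_{h\in H_n}\|m_h^*-m\|.$$

Stone asked whether one estimator can be rate optimal over a continuum of smoothness classes. Härdle and Marron (1985) showed that for square error more is true: cross-validation matches the best bandwidth with ratio tending to one, without knowledge of the smoothness. Stone's theory, however, covers all $L^q$ norms, and this leaves two questions. How small can the ratio $\|\tilde m_n-m\|/L_n$ be made by an estimator $\tilde m_n$ when $m$ has a given smoothness? Can one estimator do this for every smoothness at once?

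Both are answered here under the assumptions listed in the abstract and stated in section 3. There are explicit exponents $0=\xi_1<\xi_2<\dots$, increasing to 2, such that the best ratio for smoothness between $\xi_k$ and $\xi_{k+1}$ is a number $\Lambda_{q,k}$. This number measures how well the $L^q$ center of a distribution can be located from its first $k$ moments. The second question has a positive answer for $q<3$ and a negative answer for $q\ge3$.

The closest earlier results give constants that do not depend on smoothness. Devroye and Lugosi (1996) obtained the factor 3 for bandwidth selection in $L^1$ density estimation. Goldenshluger (2009) obtained the factor 3, with a remainder term, for $L^q$ selection in white noise. For finite lists of densities in $L^1$, Bousquet, Kane and Moran (2019) showed that 3 is optimal for selection and 2 for unrestricted estimators. These methods estimate linear functionals of the unknown curve. The present method also uses polynomial functionals, and this is how smoothness lowers the constant.

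Section 2 introduces $\Lambda_{q,k}$, and section 3 states the theorems. Their proofs occupy sections 4, 5 and 6.

## 2. A MOMENT PROBLEM FOR THE CONSTANT

An oscillation of $m$ that is too fine to be estimated acts like a random variable $\theta$, of which only a few moments can be learned. The statistician approximates it by a number $a$, while the best kernel estimator may supply a better number $u$. With $\|\theta\|_q=(E|\theta|^q)^{1/q}$, this suggests the definition

$$\Lambda_{q,k}=\sup\ \min_{a\in\mathbb R}\ \max_{j=1,2}\ \frac{\|\theta_j-a\|_q}{\|\theta_j-u_j\|_q}. \tag{2.1}$$

The supremum is over real $u_1,u_2$ and nonconstant, finitely valued $\theta_1,\theta_2$ with the same first $k$ moments. Clearly $\Lambda_{q,k}\ge\Lambda_{q,k+1}\ge1$.

Let $C_q$ be the best constant in $\|\theta-E\theta\|_q\le C_q\|\theta\|_q$. Then $C_1=2$, and for $q>1$,

$$C_q=\max_{0<p<1}\{p^{q-1}+(1-p)^{q-1}\}^{1/q}\{p^{1/(q-1)}+(1-p)^{1/(q-1)}\}^{1-1/q}.$$

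Two-valued variables approach this constant, and attain it when $q>1$. Also $C_2=1$, and $1<C_q\le2$ otherwise. See Franchetti (1990), Móri (2009) and Shargorodsky and Sharia (2020).

Thus $G(t)=|t|^q-C_q^q|t-1|^q$ has nonpositive expectation under each centered two-point law. This says that $G(t)/t\le G(t')/t'$ for $t'<0<t$. Taking $A_0=\sup_{t>0}G(t)/t$ gives

$$H(t):=C_q^q|t-1|^q+A_0t-|t|^q\ge0\qquad(t\in\mathbb R). \tag{2.2}$$

**Lemma 1.**

(a) $\Lambda_{q,1}=\Lambda_{q,2}=C_q$.

(b) If $k\ge l>q-1$, then $\Lambda_{q,k}=\Lambda_{q,l}$.

(c) If $q\ge3$, then $\Lambda_{q,3}<C_q$.

(d) $\Lambda_{q,k}=1$ if and only if $q$ is an even integer and $k\ge q-1$.

**Proof.** (a) Taking $a$ to be the common mean gives $\Lambda_{q,1}\le C_q$. For centered $\theta$, the reflected pair $(\theta,u),(-\theta,-u)$ has two common moments. Its value in (2.1) is $\|\theta\|_q/\|\theta-u\|_q$, by convexity. Hence $\Lambda_{q,2}\ge C_q$.

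(b) Let the laws $\nu_1,\nu_2$ have $l$ common moments. Inverting a Vandermonde matrix gives a signed measure $\sigma$ on $\{0,S,\dots,kS\}$ with the same moments of orders $0,\dots,k$ as $\nu_1-\nu_2$. Its total variation is $O(S^{-l-1})$, so $\int(1+|t|)^q\,d|\sigma|\to0$ as $S\to\infty$. The measures $\nu_1+\sigma_-$ and $\nu_2+\sigma_+$ have equal mass and $k$ common moments. Before normalization, the change does not decrease the numerators in (2.1), and alters the denominators by $o(1)$.

(c) Choose a centered two-valued $\theta^*$ with

$$\|\theta^*\|_q=C_q\|\theta^*-1\|_q. \tag{2.3}$$

Since $C_q>1$, it is not symmetric, so its third moment is nonzero. Since $EH(\theta^*)=0$, its two values are zeros of $H$. There are no other zeros, because $H''$ is negative on one bounded interval and positive outside its closure. Also $H(t)$ is of order $|t|^q$ at infinity.

If $E\zeta_n=0$ and $\|\zeta_n\|_q/\|\zeta_n-1\|_q\to C_q$, then $\|\zeta_n\|_q$ is bounded and $EH(\zeta_n)\to0$. Therefore $\zeta_n$ converges in law to $\theta^*$, together with its second and third moments.

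Suppose now that a sequence of pairs with three common moments has values in (2.1) tending to $C_q$. Standardize them to mean zero and variance one. The ratios $R_{jn}(a)$ in (2.1) are then convex and 1-Lipschitz, with $R_{jn}(0)\le C_q$ and $R_{jn}(u_{jn})=1$. If $R_{jn}(0)\to C_q$, the preceding paragraph applies to $\theta_{jn}/u_{jn}$. It shows that $|u_{jn}|\to u^*=1/\|\theta^*\|_2$, and that the sign of the third moment eventually determines the sign of $u_{jn}$.

By passing to a subsequence, relabeling and reflecting, assume $R_{1n}(0)\to C_q$ and $u_{1n}>0$. For $0<a<u^*$, convexity gives $\limsup R_{1n}(a)<C_q$, and so $\liminf R_{2n}(a)\ge C_q$. Letting $a\downarrow0$ gives $R_{2n}(0)\to C_q$. Equality of the third moments forces $u_{2n}>0$ eventually. Then $\limsup R_{2n}(a)<C_q$, a contradiction.

(d) If $q$ is even and $k\ge q-1$, the two functions $E(\theta_j-a)^q$ differ by a constant, so they have a common minimizer. Otherwise $t^{q-1}$ is linearly independent on $(0,\infty)$ of the odd powers of degree at most $k$. Take a finitely supported signed measure there which annihilates those powers and gives $t^{q-1}$ a positive integral. Reflect its negative part and normalize. The resulting $\theta$ has vanishing odd moments up to order $k$, and $\|\theta-u\|_q<\|\theta\|_q$ for small $u>0$. Now use the reflected pair. ∎

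## 3. ASSUMPTIONS AND THEOREMS

The following assumptions are in force throughout.

(A.1) $K$ is a symmetric, infinitely differentiable probability density which vanishes outside $[-1,1]$.

(A.2) $H_n=[n^{-1+\gamma},n^{-\gamma}]$, where $0<\gamma<1/5$.

(A.3) $X$ takes values in $[-1,2]$, where $f$ is continuous and positive.

(A.4) For some $C<\infty$, $E[\epsilon^2\mid X]\ge1/C$ and $E[e^{|\epsilon|/C}\mid X]\le2$.

(A.5) $m$ is not monotone on $[0,1]$.

As in Härdle and Marron (1985), the design extends beyond the interval on which error is measured. Assumption (A.5) excludes unusually small bias, such as that of a straight line under a uniform design.

For $0\le\xi<2$, let $\mathcal M(\xi)$ consist of the laws satisfying (A.3)–(A.5) for which $m$ is in the Hölder space $C^s[-1,2]$ for some $s>\xi$. An estimator **attains** the constant $c$ on $\mathcal M(\xi)$ if, for each law in that class and each $\eta>0$,

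$$P[\,\|\tilde m_n-m\|\le(c+\eta)L_n\,]\to1.$$

For $k\ge1$ define

$$\xi_k=(k-1)\max\Big\{\frac2k,\ \frac{2q-1}{q(k-1)+2k}\Big\}. \tag{3.1}$$

**Theorem 1.** Under (A.1)–(A.5), for every $q\in[1,\infty)$ and $k\ge1$ there is an estimator, depending only on $q,k,K,\gamma$, which attains $\Lambda_{q,k}$ on $\mathcal M(\xi_k)$.

**Theorem 2.** Under (A.1)–(A.5), if $0\le\xi<\xi_{k+1}$, no estimator attains a constant smaller than $\Lambda_{q,k}$ on $\mathcal M(\xi)$. This remains true if the errors are known to be standard normal.

Thus $\Lambda_{q,k}$ is the optimal constant whenever $\xi_k\le\xi<\xi_{k+1}$.

**Theorem 3.** Under (A.1)–(A.5), one estimator attains the optimal constant on every $\mathcal M(\xi)$, $0\le\xi<2$, if and only if $q<3$. For $q\ge3$, an estimator which attains $C_q$ on $\mathcal M(0)$ attains no smaller constant on any of these classes, although the optimal constant is smaller than $C_q$ for all $\xi\ge\xi_3$.

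For example, when $q=4$ the optimal constant is $(1+2/\sqrt3)^{1/4}\approx1.21$ for $\xi<4/3$, and is one for $\xi\ge4/3$. No estimator attains both. When $q=6$ the constant drops at $4/3$ but first equals one at $8/5$.

For $k\ge2$ it will be useful to write (3.1) as

$$\xi_k=\max_{0\le z\le1}\frac{2-z/q}{\beta_k(z)},\qquad \beta_k(z)=\frac{k+z(2k/q-1)}{k-1}>1. \tag{3.2}$$

The maximum is at an endpoint. The case $z=0$ corresponds to error spread over the whole interval, and $z=1$ to error concentrated in one kernel window. The second case governs when $q>5k/2$.

Several ideas in the proofs are borrowed. Moment matching follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Estimation of polynomial functionals is in the tradition of Bickel and Ritov (1988). The use of a minimax theorem to choose test functionals follows Bousquet, Kane and Moran (2019), and the treatment of higher moments is related to the moment calibration of Jung et al. (2021). The exponential weights are those of Freund and Schapire (1997), and the stopping rule is in the spirit of Lepski (1990).

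Two limits of scope should be noted. The estimator of Theorem 1 combines many bandwidths. Theorem 2 applies to bandwidth selectors, but the best constant for selectors alone is not determined here. Also, the lower bounds use the freedom to vary $f$ among continuous densities, and they are not claimed for a fixed smooth design.

## 4. PROOF OF THEOREM 1

By Lemma 1(b) it may be assumed that $k\le q$. Write $\Lambda=\Lambda_{q,k}$, and fix a law with $m\in C^s$, where $\xi_k<s<2$. Positive constants $c,C$ may depend on this law, and $n$ is taken large. Put

$$\sigma_h=(nh)^{-1/2},\qquad \delta_n=n^{-2/5}/\log n,\qquad \bar m_h=\frac{K_h*(mf)}{K_h*f}.$$

Reserve $\lfloor n/\log^2n\rfloor$ observations. From the others compute the Nadaraya–Watson estimators $g_h$ and a kernel density estimator $\hat f$ with bandwidth $n^{-1/2}$. Let $G_n$ be a grid in $H_n$ with spacing $n^{-2}$.

**Lemma 2.** With probability tending to one, uniformly in $h\in H_n$ and $x\in[0,1]$:

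(a) $|m_h^*-\bar m_h|\le C\sigma_h\sqrt{\log n}$, $\ |m_h^*-g_h|\le C\sigma_h/\sqrt{\log n}$, and $|\hat f-f|=o(1)$;

(b) $|\partial_hm_h^*|\le n$, and $|g_h^{(l)}|\le C(l)h^{-l}\log^2n$ for every $l$;

(c) $\|m_h^*-m\|\ge\max(c\sigma_h,2\delta_n)$.

Consequently the $g_h$ converge uniformly to $m$ in probability, and

$$\delta:=\min_{h\in G_n}\|g_h-m\|=(1+o_p(1))L_n. \tag{4.1}$$

With probability tending to one, $\delta\ge\delta_n$ and a minimizer $h_0$ satisfies $nh_0\delta^2\ge c$. In what follows, condition on unreserved data for which these properties of $g_h$ and $\hat f$ hold.

Call a nonempty set $\mathcal C\subset G_n$ admissible at scale $\rho\in[\delta_n,1]$ if $nh\rho^2\ge1/\log n$ and $\|g_h-g_{h'}\|\le2\rho$ for all $h,h'\in\mathcal C$.

**Lemma 3.** There are a sequence $e_n\to0$, depending only on $q$ and $k$, and a procedure with the following property. Given $\rho$, an admissible $\mathcal C$ and $\lfloor n/\log^3n\rfloor$ fresh observations, it returns a function $\psi$. If $d=\min_{h\in\mathcal C}\|g_h-m\|\le\rho$, then with probability at least $1-1/n$,

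$$\|\psi-m\|\le(\Lambda+o(1))d+e_n^2\rho,$$

where the $o(1)$ is uniform in $\rho$ and $\mathcal C$.

Theorem 1 follows from these lemmas by searching over scales. Let $\rho_l=2^{-l}$ for those $l\ge0$ with $\rho_l\ge\delta_n$. There are fewer than $\log n$ of them. Start with any $g_h$ as $\psi_{-1}$. Obtain $\psi_l$ by applying Lemma 3, with unused reserved data, to

$$\mathcal C_l=\{h\in G_n:\ nh\rho_l^2\ge1/\log n,\ \|g_h-\psi_{l-1}\|\le\rho_l\}.$$

Put $\psi_l=\psi_{l-1}$ if this set is empty. Let $\hat l$ be the first $l\ge0$ with $\|\psi_{l+1}-\psi_l\|>e_n\rho_l$, or the last index if there is none. The estimator is $\psi_{\hat l}$.

Let $l^*$ be the last index with $\rho_l\ge8\delta$. Since $\Lambda\le2$, induction shows that with probability tending to one, for all $0\le l\le l^*$,

$$h_0\in\mathcal C_l,\qquad\|\psi_l-m\|\le(\Lambda+o(1))\delta+e_n^2\rho_l. \tag{4.2}$$

Indeed the case $l=0$ follows from consistency, and thereafter $\|g_{h_0}-\psi_{l-1}\|\le4\delta+2e_n^2\rho_l\le\rho_l$.

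If $\hat l\ge l^*$, then $\|\psi_{\hat l}-\psi_{l^*}\|\le2e_n\rho_{l^*}$, where $\rho_{l^*}<16\delta$. If $\hat l<l^*$, then (4.2) and the stopping rule give $e_n\rho_{\hat l}\le6\delta+2e_n^2\rho_{\hat l}$, so $e_n^2\rho_{\hat l}=o(\delta)$. In both cases the error is at most $(\Lambda+o(1))\delta$. By (4.1), it remains only to prove the lemmas.

**Proof of Lemma 2.** Apply Bernstein's inequality on a polynomially fine grid of $(x,h)$, and use the smoothness of $K$ between grid points. For the full sample and for each of its two parts, the averages of $K_h(x-X_i)$ and $K_h(x-X_i)Y_i$ are then uniformly within $C\{\log n/(Nh)\}^{1/2}$ of their means, where $N$ is the relevant sample size. Also, with probability tending to one, each interval of length $2h$ contains at most $Cnh$ design points, and $\max|Y_i|\le\log^2n$. The denominators are therefore bounded below.

A full average minus the unreserved average equals the reserved fraction times the difference of the two partial averages. These facts give (a), and the quotient rule gives (b).

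For (c), condition on such a design and write $m_h^*-m=b_h+Z_h$, where $Z_h(x)=\sum W_i(x)\epsilon_i$ and $b_h$ is nonrandom. The weights sum to one and are $O(\sigma_h^2)$, and at most $Cnh$ are nonzero. Thus $EZ_h^2\asymp\sigma_h^2$ and $EZ_h^4\le C\sigma_h^4$, whence $E|Z_h|\ge c\sigma_h$. For an interval $I$ of length $h$, the variable $T_I=\int_I|b_h+Z_h|$ therefore satisfies

$$ET_I\ge\max\Big(\int_I|b_h|,\ ch\sigma_h\Big),\qquad ET_I^2\le C(ET_I)^2.$$

By the Paley–Zygmund inequality, $P[T_I\ge ch\sigma_h]\ge c$. Intervals separated by $2h$ give independent variables, and there are at least $c/h\ge cn^\gamma$ such intervals. Hoeffding's inequality, a union bound over $G_n$, and (b) give $\|m_h^*-m\|\ge c\sigma_h$.

By (A.5), after a possible change of sign, there are $x_1<x_2<x_3$ in $[0,1]$ and $y$ with $m(x_2)>y>\max\{m(x_1),m(x_3)\}$. Put $\varphi=(m-y)_+1_{[x_1,x_3]}$. For sufficiently close $x,x'$,

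$$\{\varphi(x)-\varphi(x')\}\{m(x)-m(x')\}\ge\{\varphi(x)-\varphi(x')\}^2.$$

Symmetrization, Plancherel's identity and Fatou's lemma now yield

$$\int\varphi f\,(K_h*f)(m-\bar m_h)\ge c\iint K_h(x-x')\{\varphi(x)-\varphi(x')\}^2dx\,dx'\ge ch^2.$$

Hence $\|\bar m_h-m\|\ge ch^2$. With the preceding bounds this gives $h^2+\sigma_h\le C\sqrt{\log n}\,\|m_h^*-m\|$. The left side is at least $n^{-2/5}$, which proves (c). ∎

Lemma 3 rests on two further results. The first converts (2.1) into polynomial inequalities.

**Lemma 4.** For each $\eta\in(0,1)$ there is $A=A(\eta,q,k)$ with the following property. Let finitely many positive weights $\pi_i$ sum to one, and let $\sum\pi_i|u_i|^q\le r^q$, where $r>0$. Then there are a number $a$ and polynomials $P_i(t)=\sum_{j=0}^kp_{ij}t^j$, with $|a|\le Ar$ and $|p_{ij}|\le A(r+|u_i|)^{q-j}$, such that for all $t$ and $i$,

$$|t-a|^q\le(\Lambda^q+\eta)|t-u_i|^q+P_i(t), \tag{4.3}$$

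$$\sum_i\pi_iP_i(t)\le\eta(r^q+|t|^q). \tag{4.4}$$

**Proof.** By homogeneity take $r=1$. It is enough to obtain $2\eta$ in place of $\eta$. Put $D=\Lambda^q+\eta>1$ and $G_i(a,t)=|t-a|^q-D|t-u_i|^q$. Let $S>1$ be a large constant, chosen at the end.

First consider the indices with $|u_i|\le S$, and normalize their weights to $w_i$. For $|a|\le S$, the functions $G_i$ have a common upper bound $A_1>0$, because $D>1$. Let $\tau>0$ be small. For $\lambda_i\in[-A_1/\tau,A_1/\tau]^k$ put

$$Q_i(t)=\Big\langle\lambda_i-\sum_lw_l\lambda_l,\ (t,\dots,t^k)\Big\rangle,$$

so that $\sum w_iQ_i=0$. For finitely supported probability measures $\nu_i$, let $M_i$ be the vector of the first $k$ moments, and let $\bar M=\sum w_iM_i$. Consider

$$F=\sum_iw_i\int(G_i-Q_i)\,d\nu_i=\sum_iw_i\Big\{\int G_i\,d\nu_i-\langle\lambda_i,M_i-\bar M\rangle\Big\}.$$

For fixed $(\nu_i)$, the variables $a\in[-S,S]$ and $(\lambda_i)$ can be chosen to make $F\le\eta$. To see this, take $\lambda_i$ to make the inner product equal to $(A_1/\tau)|M_i-\bar M|_1$. Every index with $|M_i-\bar M|_1>\tau$ then contributes at most zero.

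For each remaining index, there is a signed measure on $\{0,\dots,k\}$ with mass zero and moments $\bar M-M_i$. Its atoms are $O(\tau)$. Adding a common multiple of $\tau$ to all atoms gives strictly positive measures $\sigma_i$ of mass $O(\tau)$. The measures $\nu_i+\sigma_i$ have equal mass and $k$ common moments. By (2.1), the intervals

$$\Big\{a:\int|t-a|^qd(\nu_i+\sigma_i)\le\Lambda^q\int|t-u_i|^qd(\nu_i+\sigma_i)\Big\}$$

intersect pairwise. Each contains its own $u_i$, so they have a common point $a\in[-S,S]$. At this point $\int G_i\,d\nu_i\le C\tau(S+k)^q\le\eta$ for small $\tau$, as required.

The function $F$ is continuous and convex in $(a,\lambda)$ on a compact convex set, and affine in $(\nu_i)$. Under these conditions the minimum and supremum may be interchanged (Fan, 1953). So some $(a,\lambda)$ satisfies

$$\sum_iw_i\sup_t\{G_i(a,t)-Q_i(t)\}\le\eta.$$

Set $P_i=Q_i+p_{i0}$, where $p_{i0}=\sup_t\{G_i-Q_i-\eta|t-u_i|^q\}$. Then (4.3) holds with $2\eta$, and $\sum w_iP_i\le\eta$.

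The $p_{i0}$ are uniformly bounded below, as is seen at $t=0$. They are uniformly bounded above if $k<q$, since $G_i-Q_i\le C(1+|t|)^k$. If $k=q$, finiteness of $\sup_t(G_i-Q_i)$ forces its leading homogeneous part to be nonpositive. Then $G_i-Q_i\le C(1+|t|)^{q-1}$, with the same conclusion. Averaging (4.3) at $t=0$, and using $\sum w_i|u_i|^q\le1$, also bounds $|a|$ by a constant independent of $S$.

Finally consider $|u_i|>S$, and put $l=\min(k,2)$. There is $A_2$ such that $|y|^q-D|y-1|^q\le A_2y^l$ for all $y$. For $k=1$ this follows from (2.2). For $k\ge2$ it holds because the left side is negative near zero and near infinity. Hence (4.3) holds for

$$P_i(t)=A_2|u_i-a|^q\{(t-a)/(u_i-a)\}^l.$$

These polynomials satisfy the coefficient bounds. Their total contribution to (4.4) is at most $CS^{-l}(1+|t|)^l$, with $C$ independent of $S$. Since $l\le q$, a large $S$ finishes the proof. ∎

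The permissible choices in Lemma 4 form nonempty compact sets with closed graph, so they can be made measurably in $(\pi,u,r)$.

**Lemma 5.** Let $\delta_n\le\rho\le1$ and $R=n\rho^2$. Suppose that given functions $g,U,p_0,\dots,p_k$ on $[0,1]$ satisfy $|g|+U\le C$ and

$$\|m-g\|\le3\rho,\quad\|U\|\le5\rho,\quad\rho\le U\le n^{o(1)}\rho R^{1/q},\quad|p_j|\le U^{q-j}\log n.$$

Put $v=f/\hat f$ if $k=1$, and $v=1$ otherwise. From $N\ge n/\log^{10}n$ fresh observations, and without knowledge of $s$, the integral $\int_0^1\sum_jp_j(m-g)^jv$ can be estimated within $\rho^q/\log n$, except with probability at most $n^{-4}$.

**Proof.** Note that $R\ge n^{1/5}/\log^2n$. For $k=1$, average

$$\{p_0(X)+p_1(X)(Y-g(X))\}1_{[0,1]}(X)/\hat f(X).$$

This is unbiased, and is bounded in absolute value by $C(\log n)U(X)^{q-1}(1+|\epsilon|)$. With $S=\sup U^{q-2}$, one has $\int U^{2q-2}\le CS\rho^q$ and $\sup U^{q-1}\le CS$. Bernstein's inequality bounds the error by $C\rho^q(\sqrt y+y)\log^2n$, where

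$$y=S/(N\rho^q)\le n^{o(1)}R^{-\min(1,2/q)}.$$

This suffices.

Now let $k\ge2$. The term $j=0$ is known. Treat separately each $j\ge1$ and each of the $O(\log n)$ nonempty sets $E=\{V\le U<2V\}$, where $V=\rho,2\rho,4\rho,\dots$. Write $V=\rho R^{z/q}$, so that $0\le z\le1+o(1)$. Put $\omega=e^{\sqrt{\log n}}$, and divide $[0,1]$ into equal cells $I$ of length

$$b\asymp\max\{n^{-1/2},\ \omega R^{-\beta_k(z)}\}.$$

Then $b^s\le n^{-c}V$. For the first term in the maximum, this follows from $s>\xi_2\ge1$. For the second, it follows from (3.2), $s>\xi_k$ and $V\ge R^{-2+z/q}/\log^5n$.

Split the observations into $k$ groups of nearly equal size. From group $l$ fit a least squares line on each cell, obtaining $\tilde g_l$. By Bernstein's inequality, all cell counts are of order $Nb$ and all rescaled Gram matrices are uniformly well conditioned, except with probability smaller than every power of $1/n$. Conditionally on such a design,

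$$\tilde g_l=m+r_l+\zeta_l,\qquad|r_l|\le Cb^s.$$

Here $r_l$ is nonrandom, and $\zeta_l(x)$ is a linear combination of the errors in its cell, with squared coefficients summing to at most $C/(Nb)$.

Estimate $\int_Ep_j(m-g)^j$ by $\int_Ep_j\prod_{l=1}^j(\tilde g_l-g)$, and expand in the $\zeta_l$. Put $W=|m-g|+V$, so that $\int_EW^q\le C\rho^q$. The term containing no $\zeta_l$ differs from the target by at most $Cn^{-c}\rho^q\log n$.

A term with $i\ge1$ factors $\zeta_l$ is a sum of independent centered contributions from the cells. Apply the Marcinkiewicz–Zygmund inequality $\|\sum Z_l\|_p\le C\sqrt p\,(\sum\|Z_l\|_p^2)^{1/2}$, first within cells and then across them, with $p=\log n$. The $p$th moment norm of the term is at most

$$(\log n)^C\rho^q\Delta^{1/2},\qquad\Delta=\rho^{-2q}(nb)^{-i}\sum_Ia_I^2,\qquad a_I=\int_{I\cap E}V^{q-j}W^{j-i}.$$

If $2(j-i)\le q$, the Cauchy–Schwarz inequality and $W\ge V$ give $\sum a_I^2\le CbV^{q-2i}\rho^q$. Thus

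$$\Delta\le CbR^z(bR^{1+2z/q})^{-i}.$$

The right side is $O(n^{-c})$ at $i=1$, and is $C(bR^{\beta_k(z)})^{-(k-1)}\le C/\omega$ at $i=k$. It is monotone in $i$, so $\Delta\le C/\omega$.

If $2(j-i)>q$, then $i<q/2<k$. Hölder's inequality gives $a_I\le b^{i/q}(\int_{I\cap E}W^q)^{1-i/q}$, and hence $\Delta\le C(Rb^{1-2/q})^{-i}$. This is $O(n^{-c})$, because

$$1-(1-2/q)\beta_k(z)=\frac{2k/q-1}{k-1}\{1-z(1-2/q)\}\ge c.$$

Since $\omega$ exceeds every power of $\log n$, Markov's inequality with $p=\log n$ completes the proof. ∎

**Proof of Lemma 3.** Choose $\eta_n\to0$ so slowly that $\eta_n\ge1/\log n$ and $A(\eta_n,q,k)\le\log n$. Let $g$ be one of the candidates and put $u_h=g_h-g$ for $h\in\mathcal C$. Taylor's formula and equivalence of norms on polynomials give

$$\sup|u_h|\le C(l)\{\tau^{-1/q}\|u_h\|+\tau^l\sup|u_h^{(l)}|\},\qquad0<\tau\le1.$$

Take $\tau=n^{-\alpha}/R$, with $R=n\rho^2$, $\alpha>0$ arbitrarily small and $l$ large. Admissibility and Lemma 2(b) yield

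$$\sup|u_h|\le n^{o(1)}\rho R^{1/q}. \tag{4.5}$$

Split the fresh data into $T=\lceil\log^6n\rceil$ batches, and begin with uniform weights $\pi_{1h}$. In round $t$, apply Lemma 4 at each $x$, with $\eta=\eta_n$ and

$$r_t(x)^q=\rho^q+\sum_h\pi_{th}|u_h(x)|^q.$$

This gives $a_t(x)$ and polynomials $P_{th}(x,\cdot)$. Define

$$F_{th}=\rho^{-q}\int_0^1P_{th}\big(x,m(x)-g(x)\big)v(x)\,dx.$$

By (4.5), Lemma 5 applies with $U=r_t+|u_h|$. Use batch $t$ to obtain estimates $\hat F_{th}$. With probability at least $1-1/n$, all of them, in all rounds, are accurate to $1/\log n$. Update the weights by $\pi_{t+1,h}\propto\pi_{th}\exp(\lambda\hat F_{th})$, where $\lambda=\log^{-4}n$.

Let $\kappa$ denote constants depending only on $q$. Hölder's inequality gives $|F_{th}|\le\kappa\log n$, and (4.4) gives $\sum_h\pi_{th}F_{th}\le\kappa\eta_n$. Applying $e^y\le1+y+y^2$, valid for $|y|\le1$, to the successive normalizing sums gives

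$$\max_h\frac1T\sum_tF_{th}\le\kappa\eta_n+\frac2{\log n}+\frac{\log|\mathcal C|}{\lambda T}+\kappa\lambda\log^2n\le\kappa'\eta_n,$$

where $\kappa'$ also depends only on $q$. Return $\psi=g+T^{-1}\sum_ta_t$. By (4.3) and convexity, every $h\in\mathcal C$ satisfies

$$\int_0^1|\psi-m|^qv\le(\Lambda^q+\eta_n)\int_0^1|g_h-m|^qv+\kappa'\eta_n\rho^q.$$

Since $v\to1$ uniformly, the lemma holds with $e_n^2=(2\kappa'\eta_n)^{1/q}$. Theorem 1 is now proved. ∎

## 5. PROOF OF THEOREM 2

Take the errors to be standard normal and independent of $X$. For $0<s<2$, let $\mathcal S(s)$ consist of the pairs $(m,f)$ satisfying (A.3) and (A.5) with $m$ in the closure of the polynomials in $C^s[-1,2]$. Use the $C^s$ norm for $m$ and the uniform norm for $f$. This is an open subset of a complete metric space, and polynomial pairs are dense in it.

The next lemma serves for both remaining theorems.

**Lemma 6.** Let $\theta_1,\theta_2$ be centered and finitely valued. Suppose that no real $a$ satisfies

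$$\|\theta_j-a\|_q\le c_j\|\theta_j-u_j\|_q\quad\text{for both }j=1,2. \tag{5.1}$$

Assume one of the following.

(I) The first $k$ moments agree, and $0<s_1=s_2<\xi_{k+1}$.

(II) $q\ge3$, there is a coupling with $E[\theta_2\mid\theta_1]=\theta_1$, and $s_2=1/20\le s_1<2$.

Then no estimator has $P[\|\tilde m_n-m\|\le c_jL_n]\to1$ throughout $\mathcal S(s_j)$ for both $j$.

To deduce Theorem 2, suppose that $c<\Lambda_{q,k}$ is attained. Choose $c_1=c_2\in(c,\Lambda_{q,k})$ and $s_1=s_2\in(\xi,\xi_{k+1})$. Definition (2.1), after a common translation, supplies a pair to which case (I) applies.

**Proof of Lemma 6.** Suppose that such an estimator exists.

*Step 1: local uniformity.* The subset of $\mathcal S(s_j)$ on which

$$P[\|\tilde m_n-m\|\le c_jL_n]\ge3/4\quad\text{for all }n\ge n_0 \tag{5.2}$$

is closed. This is because, for fixed $n$, the sample law is continuous in total variation and both errors are Lipschitz functions of $m$. As $n_0$ varies these sets cover the space. By Baire's theorem, the union $O_j$ of their interiors is open and dense.

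The set $O_2\cap\mathcal S(s_1)$ is open in $\mathcal S(s_1)$, and is nonempty since it contains a polynomial pair. It therefore meets $O_1$. So there is a polynomial pair $(m_0,f_0)$ such that, for each $j$, (5.2) holds on a neighborhood of that pair in $\mathcal S(s_j)$. Choose $x_0\in(0,1)$ with $m_0'(x_0)\ne0$.

*Step 2: scales.* In case (II), first choose $k$ with $s_1<\xi_{k+1}$. By (3.2) there are $z\in(0,1)$ and $\beta\in(\beta_{k+1}(z),5)$ with $s_1\beta<2-z/q$. For small $\eta>0$ put

$$h=n^{-1/5},\qquad w=h^z,\qquad b=h^\beta,\qquad V=h^{2-z/q-\eta}.$$

Then all of

$$\frac bh,\quad\frac hw,\quad\frac Vh,\quad\frac1{nb},\quad Vb^{-s_1},\quad\frac wb(nbV^2)^{k+1} \tag{5.3}$$

tend to zero at polynomial rates. For the last expression, the exponent of $h$ is $k\{\beta-\beta_{k+1}(z)\}-2(k+1)\eta$. It follows that $nbV^2\to0$. In case (II), $nV^4\to0$ as well.

*Step 3: prescribing the bias at two bandwidths.* Let $\hat K(t)=\int K(u)\cos(tu)\,du$. The functions $t\hat K'(t)$ and $\hat K(t)-1$ are linearly independent on $(0,\infty)$. Otherwise $1-\hat K$ would be a multiple of a power of $t$, whereas its limits at zero and infinity are 0 and 1. Hence there are $t_1,t_2>0$ and real $\alpha,\alpha'$ with

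$$\alpha t_j\hat K'(t_j)+\alpha'\{\hat K(t_j)-1\}=u_j,\qquad j=1,2.$$

Take a nonzero smooth $\chi$ of compact support, put $\chi_w(x)=\chi((x-x_0)/w)$, and define

$$B(x)=V\chi_w(x)\sin(x/h),\qquad g=m_0+\alpha'B,$$

$$f(x)\propto f_0(x)\Big\{1+\frac{\alpha V}{h\,m_0'(x_0)}\chi_w(x)\cos(x/h)\Big\}.$$

Then $f\to f_0$ uniformly, and $\|B\|\asymp Vw^{1/q}=h^{2-\eta}$.

For fixed $t$, expand $\int K(u)\{g(x+thu)-g(x)\}f(x+thu)\,du/f_0(x)$. The increment of $m_0$ against $f_0$ contributes $O(h^2)$. Against the perturbation of $f_0$ it contributes $\alpha t\hat K'(t)B(x)+o(V)$, since

$$\int uK(u)\cos(y+tu)\,du=\hat K'(t)\sin y.$$

The increment of $\alpha'B$ contributes $\alpha'\{\hat K(t)-1\}B(x)+o(V)$. The $o(V)$ terms are uniform and vanish outside an interval of length $O(w)$. Therefore

$$\Big\|\frac{K_{t_jh}*(gf)}{K_{t_jh}*f}-g-u_jB\Big\|=o(\|B\|). \tag{5.4}$$

*Step 4: two priors.* Let $\phi$ be smooth, 1-periodic, valued in $[0,1]$ and zero near the integers. Let it equal one at distance at least $1/\log n$ from them, with $\phi^{(l)}=O(\log^ln)$. Divide the line into cells $I$ at the multiples of $b$. In case (I), and for $j=1$ in case (II), put

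$$\Theta_j(x)=\theta_{jI}\,\phi(x/b),\qquad x\in I,$$

where the $\theta_{jI}$ are independent copies of $\theta_j$.

For $j=2$ in case (II), split each cell into equal subcells $I'$ of length $b'\asymp n^{-3}$. Given $\theta_{1I}$, draw the $\theta_{2I'}$ independently from the conditional law in the coupling, and put

$$\Theta_2(x)=\theta_{1I}\,\phi(x/b)+(\theta_{2I'}-\theta_{1I})\,\phi(x/b'),\qquad x\in I'\subset I.$$

In every case $\Theta_j$ is uniformly bounded, centered, and independent across the cells $I$. Outside a fraction $O(1/\log n)$ of each cell, $\Theta_j(x)$ has the law of $\theta_j$.

Let $\mathbb P_j$ be the law obtained by drawing $m=g+B\Theta_j$ and then sampling with design density $f$. The $C^{s_j}$ norm of $m-m_0$ is $O\{V(b^{-1}\log n)^{s_j}\}$, with $b'$ in place of $b$ for the last construction. This tends to zero, so (5.2) holds under $\mathbb P_j$ for large $n$.

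*Step 5: the sample laws merge.* For a bounded centered $\theta$ and an independent standard normal $Z$, the density of $Z+\lambda\theta$ relative to that of $Z$ is

$$E\exp(\lambda\theta y-\lambda^2\theta^2/2)=\sum_{i\ge0}\lambda^iE[\theta^i]\,\mathrm{He}_i(y)/i!,$$

where $\mathrm{He}_i$ are the Hermite polynomials. By Jensen's inequality this is bounded below for $\lambda\le1$. By orthogonality, two such mixtures with $k$ common moments have chi-square distance $O(\lambda^{2k+2})$.

Condition on the design. With probability tending to one, each cell contains at most $Cnb$ points. In case (I), a sufficient statistic for each cell has the above form, with $\lambda^2\le CnbV^2$. Only $O(w/b)$ cells meet the support of $B$. By (5.3), the sum of the chi-square distances tends to zero.

In case (II), condition also on all the $\theta_{1I}$. With probability tending to one, no subcell contains two points. Comparing the centered variable $\theta_{2I'}-\theta_{1I}$ with zero gives a total of $O(nV^4)\to0$. In both cases the total variation distance between the two sample laws tends to zero.

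*Step 6: comparison of errors.* Let $\mu(dx)=|B(x)|^qdx/\|B\|^q$. Each cell has $\mu$-mass $O(b/w)$.

The function $K_{t_jh}*(B\Theta_jf)/(K_{t_jh}*f)$ is $O(V)$ and is supported on an interval of length $O(w)$. At each point it has mean zero and variance $O(V^2b/h)$. Its norm is therefore $o_p(\|B\|)$. The first bound in Lemma 2(a) is uniform over the present laws, since it uses only bounds on $m$, $f$, $1/f$ and the errors. So the sampling error of $m^*_{t_jh}$ is $O_p(h^2\sqrt{\log n})=o_p(\|B\|)$. By (5.4) and the law of large numbers over cells, under $\mathbb P_j$,

$$L_n/\|B\|\le\|\theta_j-u_j\|_q+o_p(1). \tag{5.5}$$

Where $B\ne0$, let $a(x)$ be $(\tilde m_n-g)/B$, truncated to a fixed interval containing all values of both $\Theta_j$. Then

$$\|\tilde m_n-m\|^q/\|B\|^q\ge\int|a-\Theta_j|^q\,d\mu.$$

Given the data, the restrictions of $\Theta_j$ to different cells remain independent. The right side thus has posterior variance $O(b/w)$.

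In any one cell, the law of the responses given $\Theta_j$ and the design is within $O(\sqrt{nbV^2})=o(1)$, in total variation, of their law when $\Theta_j=0$. The expected total variation distance between the posterior and the prior on that cell is therefore $o(1)$, uniformly over cells. With $\Phi_j(y)=E|y-\theta_j|^q$ and $\bar a=\int a\,d\mu$, it follows by Jensen's inequality that

$$\int|a-\Theta_j|^q\,d\mu=\int\Phi_j(a)\,d\mu+o_p(1)\ge\Phi_j(\bar a)+o_p(1).$$

Combine this with (5.2) and (5.5). For each fixed $\tau>0$, the statistic $\bar a$ belongs to

$$\{y:\ \|\theta_j-y\|_q\le c_j\|\theta_j-u_j\|_q+\tau\}$$

with $\mathbb P_j$-probability at least $3/4-o(1)$. By (5.1) and compactness, these two sets are disjoint for small $\tau$. This contradicts Step 5, and proves Lemma 6 and Theorem 2. ∎

## 6. PROOF OF THEOREM 3

If $q<3$, parts (a) and (b) of Lemma 1 give $\Lambda_{q,k}=C_q$ for all $k$. The estimator of Theorem 1 with $k=1$ attains this constant on $\mathcal M(0)$, and hence on every $\mathcal M(\xi)$. By Theorem 2 it is optimal on each.

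Let $q\ge3$. By Lemma 1(c) and Theorem 1, the optimal constant is smaller than $C_q$ for $\xi\ge\xi_3$. Suppose that one estimator attains $C_q$ on $\mathcal M(0)$ and some $c<C_q$ on $\mathcal M(\xi)$, where $\xi<2$. With $\theta^*$ as in (2.3) and $\tau>0$ small, take, in law,

$$(\theta_1,u_1)=(\tau\theta^*,\tau),\qquad(\theta_2,u_2)=(-\theta^*,-1).$$

Both values of $\theta_1$ lie between the two values of $\theta_2$. Given $\theta_1$, choose one of the latter two values with conditional mean $\theta_1$. The result is centered and so has the law of $\theta_2$. This is the coupling required in case (II).

Choose $c_1$ with $\max(c,1)<c_1<C_q$. The numbers $a$ satisfying the first inequality of (5.1) form a compact interval. It contains $\tau$ and, by (2.3), excludes zero, so it lies in $(0,\infty)$.

The convex function $\|\theta_2-a\|_q/\|\theta_2-u_2\|_q$ equals one at $a=-1$ and $C_q>1$ at $a=0$. Its minimum on that interval therefore exceeds $C_q$. Hence (5.1) has no solution for some $c_2>C_q$. Case (II) of Lemma 6, with $\max(\xi,1/20)<s_1<2$, now gives a contradiction. ∎

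## REFERENCES

BICKEL, P.J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhyā Ser. A 50, 381-393.

BOUSQUET, O., KANE, D. and MORAN, S. (2019). The optimal approximation factor in density estimation. Proc. Conference on Learning Theory. arXiv:1902.05876.

CAI, T.T. and LOW, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. 39, 1012-1041.

DEVROYE, L. and LUGOSI, G. (1996). A universally acceptable smoothing factor for kernel density estimates. Ann. Statist. 24, 2499-2512.

FAN, K. (1953). Minimax theorems. Proc. Nat. Acad. Sci. USA 39, 42-47.

FRANCHETTI, C. (1990). The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant. Boll. Un. Mat. Ital. B (7) 4, 803-821.

FREUND, Y. and SCHAPIRE, R.E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. J. Comput. System Sci. 55, 119-139.

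GOLDENSHLUGER, A. (2009). A universal procedure for aggregating estimators. Ann. Statist. 37, 542-568.

HÄRDLE, W. and MARRON, J.S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. Ann. Statist. 13, 1465-1481. Also the earlier report of the same title.

JUNG, C., LEE, C., PAI, M., ROTH, A. and VOHRA, R. (2021). Moment multicalibration for uncertainty estimation. Proc. Conference on Learning Theory.

LEPSKI, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 454-466.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields 113, 221-253.

MÓRI, T.F. (2009). Sharp inequalities between centered moments. J. Inequal. Pure Appl. Math. 10, Article 99.

SHARGORODSKY, E. and SHARIA, T. (2020). Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces. arXiv:2008.06925.

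STONE, C.J. (1982). Optimal global rates of convergence for nonparametric regression. Ann. Statist. 10, 1040-1053.
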